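\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}

\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\g}[1]{\underline{#1}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\expect}{\mathbf{E}}
\newcommand{\agent}{\mathbf{P}}
\newcommand{\rival}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Convergence Proof for the Bayesian Control Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ortega and Braun that, under boundedness and consistency, the Bayesian control rule converges almost surely to the policy of the true operation mode. The likelihood ratio of a wrong mode is split into two factors, according to whether or not the true policy was in use. Both factors are nonnegative supermartingales, and one maximal inequality shows that the first vanishes while the second stays bounded. The argument is self-contained, needs only a small part of the boundedness assumption, and extends to countably many modes. An example shows that boundedness has to cover randomly selected time steps, as it does in the original proof.
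\end{abstract}

\section{Introduction}

A designer may have a good controller for every environment in some class without knowing which environment will be encountered. A simple response, going back to \citet{Thompson1933}, is to draw an environment from the current posterior and let its controller choose the next action. The resulting agent collects its own data, so it is not obvious that it will ever gather the evidence needed to abandon a wrong controller.

\citet{OB2010a} derived this strategy for general history-dependent environments from a relative entropy criterion and named it the \emph{Bayesian control rule}. Their main convergence result, Theorem~4 of their paper, states that for a finite class the rule approaches the correct control law under two conditions, boundedness and consistency. Their proof, also given in \citet{OB2010b}, appears to be the only one in the literature. It cuts the log-likelihood ratio of each mode into one piece per policy, compares every piece with its mean, and combines the resulting estimates.

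However, only one piece per mode needs an estimate, namely the piece collected under the true policy. The others cannot undo its evidence, because under the true environment a likelihood ratio is a nonnegative supermartingale on any set of time steps chosen without foresight. The same fact keeps the posterior of the true mode away from zero and turns convergence in probability into almost sure convergence.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:adaptive} recalls the rule and its variational characterization. Section~\ref{sec:convergence} states the hypotheses and the convergence results. Section~\ref{sec:example} explains by an example how boundedness must be read. Section~\ref{sec:discussion} compares the argument with earlier work, and Section~\ref{sec:conclusions} sums up. Proofs are in the appendix, where the convergence proof occupies Sections~\ref{app:lemma}--\ref{app:convergence}. Theorems~1--4 carry the numbers of their counterparts in \citet{OB2010a}.

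\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Actions and observations lie in finite sets $\fs{A}$ and $\fs{O}$. A \emph{history} is a string $\g{ao}_{<t} = a_1o_1\ldots a_{t-1}o_{t-1}$ or $\g{ao}_{<t}a_t$. Relative entropy, in nats, is written $D(\cdot\|\cdot)$.

\paragraph{Operation modes.}
An \emph{operation mode} $m$ consists of a \emph{policy} $P(a_t|m,\g{ao}_{<t})$ and a \emph{hypothesis} $P(o_t|m,\g{ao}_{<t}a_t)$. The modes form a finite or countable set $\fs{M}$ with prior probabilities $P(m)>0$. The environment follows the hypothesis of a fixed \emph{true mode} $m^\ast\in\fs{M}$.

\paragraph{Switching agents.}
At step $t$, a \emph{switching agent} selects a mode $m_t$, with probabilities that may depend on the \emph{record} $H_{t-1}=(m_\tau,a_\tau,o_\tau)_{\tau<t}$. It draws $a_t$ from the policy of $m_t$, and the environment answers with $o_t$. For $\xi>0$, the agent is \emph{$\xi$-exploring} if after every record it selects $m^\ast$ with probability at least $\xi$.

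\paragraph{Supermartingales.}
Here a \emph{supermartingale} is a sequence of nonnegative functions $X_t$ of $H_t$ such that $X_0$ is a finite constant and $\expect[X_t|H_{t-1}]\le X_{t-1}$. The only tool needed is the maximal inequality of \citet{Ville1939}, which is proved in Section~\ref{app:lemma}.

\begin{lemma}
For a supermartingale $X_t$, a time $s\ge0$ and a constant $c>0$,
\begin{equation}\label{eq:ville}
  \prob\Bigl\{\sup_{t\ge s}X_t>c\Bigr\}\le\expect\min\{1,X_s/c\}.
\end{equation}
In particular, $\sup_t X_t<\infty$ almost surely, and if $X_t\to0$ in probability then $X_t\to0$ almost surely.
\end{lemma}

\section{Adaptive Systems}\label{sec:adaptive}

When actions are treated as interventions, only observations contribute to the likelihood. For a history $h$, let $\ell_m(h)$ be the product of $P(o_\tau|m,\g{ao}_{<\tau}a_\tau)$ over the observations in $h$, and put $\ell(h)=\sum_mP(m)\ell_m(h)$. Where $\ell(h)>0$, the posterior and the distribution of the next symbol under the Bayesian control rule are
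\[
  w(m|h)=\frac{P(m)\ell_m(h)}{\ell(h)},
  \qquad
  \agent(\cdot|h)=\sum_m w(m|h)\,P(\cdot|m,h).
\]
Write $w_t(m)=w(m|\g{ao}_{\le t})$. The rule is the switching agent that draws $m_t$ from $w_{t-1}$. In the notation of Ortega and Braun, $w_t(m)$ is $P(m|\g{\hat ao}_{\le t})$ and $\agent(a_t|\g{ao}_{<t})$ is $P(a_t|\g{\hat ao}_{<t})$.

Their criterion for a system $\rival$ of next-symbol distributions is $C(\rival)=\limsup_t C_t(\rival)$, where
\[
  C_t(\rival)=\sum_{|h|<2t}\sum_m P(m)\,\ell_m(h)\,
  D\bigl(P(\cdot|m,h)\,\big\|\,\rival(\cdot|h)\bigr)
\]
and $|h|$ counts symbols. The next result is not needed for convergence. It is included for completeness, with essentially its original proof.

\begin{theorem}\label{theo:variational}
For every $\rival$ and $t$,
\[
  C_t(\rival)=C_t(\agent)+\sum_{|h|<2t}\ell(h)\,D\bigl(\agent(\cdot|h)\,\big\|\,\rival(\cdot|h)\bigr).
\]
Hence $\agent$ minimizes $C$ and every $C_t$. Apart from histories with $\ell(h)=0$, it is the only system that minimizes every $C_t$, and the only minimizer of $C$ unless $C$ is identically infinite.
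\end{theorem}

The identity holds term by term, so it also applies to the histories that follow any one prescribed sequence of actions.

\section{Convergence}\label{sec:convergence}

Unless another agent is named, probabilities refer to the Bayesian control rule acting in the environment $m^\ast$.

\subsection{Divergence processes}

For a mode $m$, define the likelihood ratios
\[
  r_\tau(m)=\frac{P(o_\tau|m,\g{ao}_{<\tau}a_\tau)}{P(o_\tau|m^\ast,\g{ao}_{<\tau}a_\tau)},
  \qquad
  L_t(m)=\prod_{\tau\le t}r_\tau(m).
\]
The denominators are almost surely positive. The \emph{divergence process} of $m$ is $-\ln L_t(m)$, and the posterior satisfies
\begin{equation}\label{eq:posterior}
  w_t(m)=\frac{P(m)L_t(m)}{\sum_{m'}P(m')L_t(m')}\le\frac{P(m)}{P(m^\ast)}\,L_t(m).
\end{equation}
Summing over the observations $o$ to which $m^\ast$ gives positive probability,
\begin{equation}\label{eq:one-step}
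  \expect\bigl[r_\tau(m)\,\big|\,H_{\tau-1},m_\tau,a_\tau\bigr]
  =\sum_o P(o|m,\g{ao}_{<\tau}a_\tau)\le1 .
\end{equation}
Thus $L_t(m)$ is a supermartingale. Since \eqref{eq:one-step} is conditional on $m_\tau$, so are both factors in
\begin{equation}\label{eq:split}
  L_t(m)=X_tY_t,\qquad
  X_t=\prod_{\tau\le t:\;m_\tau=m^\ast}r_\tau(m),\qquad
  Y_t=\prod_{\tau\le t:\;m_\tau\ne m^\ast}r_\tau(m).
\end{equation}

\subsection{Boundedness}

Fix $m$. For $\fs{T}\subset\{1,\ldots,t\}$, the sum $g(\fs{T})=-\sum_{\tau\in\fs{T}}\ln r_\tau(m)$ is called a \emph{sub-divergence}. Let $G(m';\fs{T})$ be its mean when the symbols outside $\fs{T}$ are held fixed and the steps in $\fs{T}$ are generated in order from the policy of $m'$ and the hypothesis of $m^\ast$. Ortega and Braun call the divergence process \emph{bounded} if for each $\delta>0$ there is a constant $K$ such that, for all $m'$, $t$ and $\fs{T}$, the inequality $|g(\fs{T})-G(m';\fs{T})|\le K$ holds with probability at least $1-\delta$.

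Their proofs apply this condition, during a run of the rule, to the random set of steps at which $m'$ was selected. It has the same meaning here; Section~\ref{sec:example} shows that fixed sets alone would not suffice. Only the case $m'=m^\ast$ will be used, and only one side of the inequality. Put
\[
  \fs{T}_t=\{\tau\le t: m_\tau=m^\ast\},\qquad
  g_t=g(\fs{T}_t)=-\ln X_t,\qquad
  G_t=G(m^\ast;\fs{T}_t).
\]
Note that $G_t$ is a function of the record $H_t$, and is the same function for every agent. Boundedness implies:
\begin{equation}\label{eq:B}
  \text{for each $\delta>0$ there is a $K$ with }\;
  \prob\{g_t<G_t-K\}\le\delta\;\text{ for all $t$.}\tag{B}
\end{equation}

In the original argument, the first use of boundedness is to bound the posterior of $m^\ast$ from below. That bound requires no assumption, and it holds at all times simultaneously.

\begin{theorem}\label{theo:lower}
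For each $\delta\in(0,1)$, with probability at least $1-\delta$ one has $w_t(m^\ast)\ge\delta P(m^\ast)$ for all $t$.
\end{theorem}

\subsection{Core}

The \emph{core} $[m^\ast]$ collects the modes that persistent trials of the true policy may fail to expose. Precisely, $m\notin[m^\ast]$ means that $G_t\to\infty$ in probability under every $\xi$-exploring agent, for every $\xi>0$.\footnote{The original definition asks that each step use the policy of $m^\ast$ with probability at least $\xi$. One could take this probability unconditionally, admit further agents, or require a rate that is uniform over agents. Each change can only enlarge the core, so the theorems below imply the corresponding versions of the original theorems.}

\begin{theorem}\label{theo:vanishing}
If $m\notin[m^\ast]$ and $m$ satisfies \eqref{eq:B}, then $w_t(m)\to0$ almost surely.
\end{theorem}

\subsection{Consistency}

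Modes in the core may keep their posterior weight, so their policies have to agree with the true one in the limit. Let
\[
  \Delta_t(m)=\max_{\g{ao}_{<t},\,a}\bigl|P(a|m,\g{ao}_{<t})-P(a|m^\ast,\g{ao}_{<t})\bigr|\le1 .
\]
A mode $m$ is \emph{consistent} with $m^\ast$ if $m\in[m^\ast]$ implies $\Delta_t(m)\to0$.

\begin{theorem}\label{theo:convergence}
Let $\fs{M}$ be finite. Suppose that every mode is consistent with $m^\ast$, and that every mode outside $[m^\ast]$ satisfies \eqref{eq:B}, as it does if its divergence process is bounded. Then, almost surely,
\[
  e_t:=\max_a\bigl|\agent(a|\g{ao}_{<t})-P(a|m^\ast,\g{ao}_{<t})\bigr|\longrightarrow0 .
\]
\end{theorem}

This contains the theorem of Ortega and Braun, who assume boundedness for all modes and consistency for all pairs of modes. They leave infinite classes open. The countable case takes one more application of the Lemma.

\begin{corollary}\label{cor:countable}
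Theorem~\ref{theo:convergence} also holds for countable $\fs{M}$.
\end{corollary}

\section{Example}\label{sec:example}

The wording of boundedness allows a weaker reading than the one used in the original proof. Call a divergence process \emph{bounded on fixed sets} if the inequality is required only for deterministic $\fs{T}$, under the law that defines $G(m';\fs{T})$, with $K$ uniform over the symbols held fixed. Under this reading the convergence theorem is false.

\begin{proposition}\label{prop:example}
There is a class of two modes, each consistent with the other, whose divergence processes from $m^\ast$ are bounded on fixed sets, and for which $e_t=\frac12$ for all $t$ with probability at least $\frac12$.
\end{proposition}

In the construction, every observation repeats a random bit from the previous observation. Regenerating some steps while holding the others fixed breaks these repetitions, and the two hypotheses disagree after a break. Hence $G_t$ grows, although a real run never contains a break. This result plays no part in the convergence proof.

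\section{Discussion}\label{sec:discussion}

\subsection{Critical issues}

\begin{itemize}
\item \emph{What has been removed.}
The original proof uses a concentration bound for each of the $|\fs{M}|^2$ pairs of a hypothesis and a policy. It discards the unwanted means by Gibbs' inequality and tracks the constants and failure probabilities through three theorems. Here Theorem~\ref{theo:lower} is a direct instance of \eqref{eq:ville}, and all the wrong policies are absorbed into the single factor $Y_t$. One one-sided bound per mode outside the core remains, and no constant depends on $|\fs{M}|$.

\item \emph{Almost sure convergence.}
Estimates that hold with high probability at each separate time give convergence only in probability. The original proof passes from such estimates to an almost sure limit without a separate argument. The Lemma supplies this step.

\item \emph{Exploration.}
The rule itself need not be $\xi$-exploring for any fixed $\xi$, since the posterior of $m^\ast$ can be arbitrarily small on unlucky runs. For this reason the definition of the core is applied to an auxiliary agent that differs from the rule only on those runs.
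\end{itemize}

\subsection{Relation to existing approaches}

\begin{itemize}
\item \emph{The original analysis.}
Sub-divergences, boundedness, the core and consistency are due to \citet{OB2010a,OB2010b}. So is the plan of bounding the true posterior from below and then eliminating the modes outside the core. The identity in Theorem~\ref{theo:variational} is the classical compensation identity \citep{Topsoe2001}.

\item \emph{Likelihood ratio martingales.}
The Lemma and its application to likelihood ratios are classical \citep{Ville1939}. Theorem~\ref{theo:lower} is the prior--posterior ratio bound in the form used by \citet[Proposition~2.1]{WSR2020}. Treating the tail of a countable class as one mixture, as in Corollary~\ref{cor:countable}, is a device found in \citet[Section~5]{Hutter2009}. The contribution here is the reduction of the convergence theorem to these tools through the factorization \eqref{eq:split}.

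\item \emph{Thompson sampling.}
\citet{Leike2016} study countable classes of general environments. They use martingale convergence of the posterior and the fact that the weight of the true environment does not vanish. Their agent keeps each sample for an effective horizon, and their conclusion is convergence of values in mean. \citet{KO2020} use martingales to obtain almost sure convergence of action probabilities in bandit problems with sublinear Bayesian regret. Neither result covers Theorem~\ref{theo:convergence}, which has arbitrary history-dependent policies and no rewards.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

The convergence of the Bayesian control rule follows from one inequality for nonnegative supermartingales. The true mode keeps being selected, those selections produce unbounded evidence against each mode outside the core, and the remaining steps can take back only a finite amount of that evidence. Boundedness is needed only to turn expected evidence into actual evidence on the steps that use the true policy.

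\appendix
\section{Proofs}

\subsection{Proof of the Lemma}\label{app:lemma}
\begin{proof}
Let $\sigma$ be the first time $t\ge s$ with $X_t>c$. For $t>s$, the increment of the stopped process $X_{\min(t,\sigma)}$ is $\ind\{\sigma\ge t\}(X_t-X_{t-1})$, whose mean given $H_{t-1}$ is at most zero. Therefore
\[
  c\,\prob\{\sigma\le t\,|\,H_s\}\le\expect[X_{\min(t,\sigma)}\,|\,H_s]\le X_s .
\]
Letting $t\to\infty$ gives $\prob\{\sigma<\infty\,|\,H_s\}\le\min\{1,X_s/c\}$, and averaging gives \eqref{eq:ville}. Taking $s=0$ and $c\to\infty$ shows that $\sup_tX_t<\infty$ almost surely. If $X_s\to0$ in probability, the right side of \eqref{eq:ville} tends to zero as $s\to\infty$, so $\limsup_tX_t\le c$ almost surely for every $c>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}
\begin{proof}
By \eqref{eq:posterior} and \eqref{eq:one-step}, $P(m^\ast)/w_t(m^\ast)=\sum_mP(m)L_t(m)$ is a supermartingale starting at $1$. Apply \eqref{eq:ville} with $s=0$ and $c=1/\delta$.
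\end{proof}

\subsection{Proof of Theorem~\ref{theo:vanishing}}
\begin{proof}
Fix $\delta\in(0,1)$, take $K$ from \eqref{eq:B}, and put $\xi=\delta P(m^\ast)$. Let $\prob'$ refer to the agent that selects $m^\ast$ when $w_{t-1}(m^\ast)<\xi$ and otherwise draws $m_t$ from $w_{t-1}$. This agent is $\xi$-exploring. A record along which the posterior of $m^\ast$ never falls below $\xi$ has the same probability under $\prob$ and $\prob'$, and by Theorem~\ref{theo:lower} the other records have total $\prob$-probability at most $\delta$. So for every $N$,
\[
  \prob\{g_t\le N\}\le\prob\{G_t\le N+K\}+\delta\le\prob'\{G_t\le N+K\}+2\delta .
\]
Since $m\notin[m^\ast]$, the right side tends to $2\delta$. As $\delta$ is arbitrary, $X_t=e^{-g_t}\to0$ in probability. By the Lemma, almost surely $X_t\to0$ and $\sup_tY_t<\infty$. Hence $L_t(m)=X_tY_t\to0$, and $w_t(m)\to0$ by \eqref{eq:posterior}.
\end{proof}

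\subsection{Proof of Theorem~\ref{theo:convergence}}\label{app:convergence}
\begin{proof}
The triangle inequality gives $e_t\le\sum_m w_{t-1}(m)\Delta_t(m)$. Each of the finitely many terms tends to zero almost surely, by consistency if $m\in[m^\ast]$ and by Theorem~\ref{theo:vanishing} otherwise.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:countable}}
\begin{proof}
Each term of the preceding sum still tends to zero. So for any finite $\fs{F}\subset\fs{M}$, \eqref{eq:posterior} gives, almost surely,
\[
  \limsup_te_t\le\sup_t\sum_{m\notin\fs{F}}\frac{P(m)}{P(m^\ast)}L_t(m).
\]
The sum on the right is a supermartingale. By \eqref{eq:ville}, for every $\varepsilon>0$,
\[
  \prob\Bigl\{\limsup_te_t>\varepsilon\Bigr\}\le\frac{1}{\varepsilon P(m^\ast)}\sum_{m\notin\fs{F}}P(m).
\]
Let $\fs{F}$ increase to $\fs{M}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:variational}}
\begin{proof}
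For a history with $\ell(h)>0$,
\[
  \sum_m w(m|h)\,D\bigl(P(\cdot|m,h)\,\big\|\,\rival(\cdot|h)\bigr)
  =-\sum_x\agent(x|h)\ln\rival(x|h)-\eta(h),
\]
where $\eta(h)$ is the posterior mean of the entropy of $P(\cdot|m,h)$. As the alphabets are finite, $\eta(h)$ and $C_t(\agent)$ are finite. Subtracting the case $\rival=\agent$ leaves $D(\agent(\cdot|h)\|\rival(\cdot|h))$. Multiply by $\ell(h)$ and sum to obtain the identity. The remaining claims follow because relative entropy is nonnegative and vanishes only for equal distributions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
\emph{Construction.} Let $\fs{M}=\fs{A}=\{0,1\}$, with uniform prior and $m^\ast=0$. Mode $i$ always plays action $i$. Define
\[
  S_t(i)=\sum_{\tau=3}^t\frac1\tau\,\ind\bigl\{(a_{\tau-2},a_{\tau-1},a_\tau)=(i,1-i,i)\bigr\},
  \qquad S_t=\min_iS_t(i).
\]
Suppose for the moment that the actions are independent fair bits. The terms of $S_t(i)$ with $\tau$ divisible by $3$ are then independent, with summable variances and non-summable means. By Chebyshev's inequality, $S_t\to\infty$ in probability. Choose $t_1<t_2<\cdots$ such that $S_{t_k}<k$ has probability at most $2^{-k-1}$, and let $\kappa_t=\#\{k:t_k\le t\}$. Then $\kappa_t\to\infty$. Since $S_t$ is nondecreasing, fair bits satisfy $S_t\ge\kappa_t$ for all $t$ with probability at least $\frac12$.

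An observation is a triple of bits $o_t=(b_t,c_t,u_t)$. Under both hypotheses $b_t$ is a fresh fair bit and $c_t=b_{t-1}$, with $b_0=0$. Mode $0$ sets $u_t=0$. Mode $1$ sets $u_t=0$ with probability $e^{-f_t}$, independently of $b_t$, where
\[
  f_t=\frac{B_t}{t}+\ind\{S_t<\kappa_t\},\qquad
  B_t=\ind\{t\ge3,\ c_{t-1}\ne b_{t-2}\}.
\]

\emph{Boundedness on fixed sets.} The divergence process of mode $0$ is zero. For mode $1$, fix $\fs{T}$, the outside symbols and a policy. Then $g(\fs{T})=\sum_{\tau\in\fs{T}}f_\tau$. All actions are deterministic, and hence so are all $S_\tau$. The variables $B_\tau$ with $\tau-2\in\fs{T}$ and $\tau-1\notin\fs{T}$ are independent fair bits, and the other $B_\tau$ are constants. Thus $g(\fs{T})$ has variance at most $\sum_\tau1/(4\tau^2)<1$, and Chebyshev's inequality allows $K=\delta^{-1/2}$.

\emph{Consistency.} Take either mode $i$ as the reference mode and consider $G_t$ for the other mode. The relative entropy at step $\tau$ is at least $f_\tau$: it equals $f_\tau$ if $i=0$, and it is infinite if $i=1$ and $f_\tau>0$. The set $\fs{T}_t$ consists of the steps with action $i$. When these steps are regenerated, $B_\tau$ is a fair bit at each time counted by $S_t(i)$. Hence
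\[
  G_t\ge\tfrac12S_t(i)+\#\{\tau\in\fs{T}_t:S_\tau<\kappa_\tau\}.
\]
Under a $\xi$-exploring agent, $|\fs{T}_t|\to\infty$ almost surely. Either $S_t(i)\to\infty$, or $S_\tau<\kappa_\tau$ for all large $\tau$. In both cases $G_t\to\infty$. So neither mode lies in the core of the other, and consistency holds.

\emph{Failure of convergence.} In a real run every $B_t$ is zero. As long as $S_t\ge\kappa_t$, therefore, $f_t=0$, the posterior stays uniform, and the rule draws its next action as a fresh fair bit. By the choice of $\kappa_t$, this continues forever with probability at least $\frac12$. On that event $e_t=\frac12$ for all $t$.
\end{proof}

\end{document}
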